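\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Decentralized Equilibria for Coupled Multi-Agent Systems]{Decentralized Approximate Equilibria for Coupled Multi-Agent Systems with Generic Input Bounds: The Exact Graph Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider single integrator agents with bounded Lipschitz couplings and bounded free inputs. Each agent measures only itself and its neighbors, and has its own infinite horizon task. A task is a bounded Borel payoff, Lipschitz for the uniform distance between trajectories, which involves only agents that can influence its owner. Examples are quantitative temporal logic specifications and long run averages. Assuming a known initial state, a common clock and exact measurements, we determine the graphs on which decentralized controllers can form an $\eps$-Nash equilibrium whatever the couplings and tasks. If no strongly connected component is split by the removal of one agent, such controllers exist for every $\eps>0$ and almost every vector of input bounds. They use no communication channel, and they have finitely many modes for temporal logic and average tasks when the reachable set is bounded. On every other graph there are tasks which admit no $\eps$-equilibrium with $\eps<1/6$, for any input bounds.
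\end{abstract}

\maketitle

\section{Introduction}

Discrete abstractions make it possible to design controllers for continuous systems from high level specifications. In a multi-agent system these specifications are usually assigned individually, and the coupling can put them in conflict. For instance, a connectivity maintenance law may prevent one robot from patrolling a warehouse while a second one keeps watch at a distant gate. Then no plan serves all agents. The natural substitute is a family of controllers that no agent has a reason to abandon, and each of these controllers should use local measurements only.

Boskos and Dimarogonas \cite{BD15} introduced decentralized abstractions for agents driven by an interconnection term and a possibly much weaker free input; see also \cite{BD16}. A distinctive feature of \cite{BD15} is that each agent can execute its transitions whichever admissible feedback laws the others choose. The abstraction thus records what an agent can enforce on its own. This suggests asking whether coupled agents with arbitrary individual tasks can always be given decentralized controllers that form an approximate Nash equilibrium.

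In discrete time and with perfect information, approximate equilibria exist for all bounded Borel payoffs, by an argument of Mertens and Neyman \cite{Me87} based on Martin's theorem \cite{Ma75}. Synthesis of equilibria on finite models is studied in \cite{FKL10}, and with local communication in \cite{BT19}. For differential games with full state information, equilibria have been constructed for finite horizon or discounted payoffs \cite{THL86}, \cite{BP06}, \cite{Av15}. Zero-sum average payoff games have been treated under ergodicity conditions \cite{Ba09}, \cite{Ho19}. Abstractions are also known to be complete for a single controller, up to a robustness margin \cite{Li17}. However, an equilibrium of an abstraction need not be an approximate equilibrium of the system. A deviating agent has slightly more authority than its abstract model, and over an infinite horizon this can decide the outcome.

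In this paper we answer the question for almost all input bounds, under the assumptions of Section 3. The answer is positive for all couplings and tasks exactly when the graph has no \emph{cut agent}, that is, no agent whose removal splits its strongly connected component (Theorem \ref{main}). No stability, small gain or ergodicity condition is needed, and the free inputs may be arbitrarily weak. On undirected graphs with a cut agent, neither private randomization nor the restriction to tasks involving only neighbors restores existence. The exceptional set of input bounds cannot be removed either.

The closest result is due to Renault and Tomala \cite{RT98}. For repeated games in which players observe their neighbors, they show that the folk theorem holds for all payoffs if and only if the graph is 2-connected. A repeated game has no state and always has a mixed equilibrium, so the graph only determines which payoffs occur. Here it determines whether any equilibrium exists. Our rule for identifying a deviator is a variant of theirs. Signaling through motion is also a known device \cite{Wi68}, \cite{Lo19}.

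The main new step concerns the amount of input authority that an agent can give up while still being able to secure a given payoff. We show that this margin is a Lipschitz function of time along a trajectory. For almost all bounds it therefore crosses zero transversally, along each of countably many candidate plans. This allows a Mertens--Neyman construction with a strictly positive reserve of input, which then pays for quantization, delay and signaling. The use of almost every value of a monotone parameter is in the spirit of Struwe's monotonicity trick \cite{St88}.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(R)$ for the closed ball of radius $R$ about $0\in\R^n$, and $\N=\{0,1,\ldots\}$. For a tuple of agent states we set $\|x\|:=\max_j|x_j|$, and for a trajectory $\|x\|_\infty:=\sup_{t\ge0}\|x(t)\|$.

Each agent $i\in\{1,\ldots,N\}$ has a set $\Nb_i$ of neighbors, with $i\notin\Nb_i$. The graph $\G$ has an arc from $j$ to $i$ when $j\in\Nb_i$, and is called undirected if this relation is symmetric. By a component we always mean a strongly connected component.

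\begin{dfn}
An agent $b$ is a \emph{cut agent} if its component contains two other agents such that every path from the first to the second passes through $b$.
\end{dfn}

For undirected graphs this is the usual notion of a cut vertex. Acyclic directed graphs, undirected cycles and complete graphs have no cut agent. Every undirected tree with at least three vertices has one.

\begin{dfn}
A \emph{task} of agent $i$ is a bounded function $\Phi_i:C(\R_{\ge0};\R^{nN})\to\R$ with the following properties.

\noindent\textbf{(T1)} It is Borel for the topology of locally uniform convergence.

\noindent\textbf{(T2)} It is Lipschitz with respect to $\|\cdot\|_\infty$.

\noindent\textbf{(T3)} It depends only on the trajectories of $i$ and of the agents from which there is a path to $i$.

\noindent The task is \emph{local} if it depends only on $i$ and its neighbors.
\end{dfn}

Two classes of tasks deserve a name. An \emph{average task} has the form $\liminf_{T\to\infty}\frac1T\int_0^Tg(x(t))dt$, with $g$ bounded and Lipschitz. Next, consider formulas built from bounded Lipschitz functions $g$ by negation, conjunction and the until operator. Their robustness degrees (cf.\ \cite{FP09}) are defined by $[g](x,t):=g(x(t))$, $[\neg\varphi]:=-[\varphi]$, $[\varphi\wedge\psi]:=\min\{[\varphi],[\psi]\}$ and
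\[
[\varphi\,\mathsf U\,\psi](x,t):=\sup_{t'\ge t}\min\Big\{[\psi](x,t'),\inf_{t\le s\le t'}[\varphi](x,s)\Big\}.
\]
A \emph{temporal logic task} is a task which is a Lipschitz function of finitely many degrees $[\varphi](x,0)$. By induction, each degree is Lipschitz in $x$ and continuous in $t$. The suprema and infima can thus be taken over countable sets, so (T1) and (T2) are automatic.

We use Martin's theorem \cite{Ma75} in the following form. Suppose that two players with perfect information alternately choose among finitely many moves, forever, and that the set of plays won by the first is Borel. Then one of them has a winning strategy.

\section{Decentralized Equilibria for Multi-Agent Systems}

We consider the model of \cite{BD15}, with an individual input bound for each agent:
\begin{equation}\label{sys}
\dot x_i=f_i\big(x_i,(x_j)_{j\in\Nb_i}\big)+v_i,\qquad x_i\in\R^n,\quad |v_i|\le a_i,\quad i=1,\ldots,N.
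\end{equation}
The couplings $f_i$ are globally Lipschitz and satisfy $|f_i|\le M$. The vector $a$ of input bounds belongs to $(0,v_{\max})^N$, where $v_{\max}>0$ is arbitrary. The initial state is given, and after translating the coordinates of each agent we assume that $x(0)=0$. For the finiteness statement below, and only there, we need an invariance assumption.

\smallskip
\noindent\textbf{(IA)} The solutions from $x(0)=0$ with $|v_i|\le v_{\max}$ for all $i$ remain in a common bounded set.
\smallskip

The \emph{record} of agent $i$ at time $t$ consists of its own trajectory and those of its neighbors on $[0,t]$.

\begin{dfn}
A \emph{decentralized controller} for agent $i$ consists of instants $0=t_0<t_1<\cdots$ tending to infinity, and of a map $k_i$ that assigns an input $k_i(t,w)\in B(a_i)$ to each time $t$ and each record $w$ at that time, such that the following hold.

\noindent\textbf{(P1)} Along every continuous trajectory the input is measurable in $t$.

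\noindent\textbf{(P2)} Once the record up to $t_r$ is fixed, the maps $k_i(t,\cdot)$, $t\in[t_r,t_{r+1})$, are Lipschitz for the uniform norm, with a common constant.

\noindent The controller is \emph{symbolic} if it has the following form. There are a time step $\delta t$ and a decomposition of $\R^n$ into equal cubes. At each multiple of $\delta t$ an automaton, possibly with infinitely many states, reads the cells occupied by $i$ and its neighbors and outputs a velocity $u_i$. Until the next multiple, $v_i$ is the projection of $u_i-f_i$ onto a fixed ball $B(R)$ with $R\le a_i$.
\end{dfn}

By Picard iteration between consecutive instants, every choice of decentralized controllers gives a unique solution of \eqref{sys} on $\R_{\ge0}$.

\begin{dfn}
Decentralized controllers for all agents form an \emph{$\eps$-equilibrium} if no agent $i$ can increase $\Phi_i$ by more than $\eps$ by changing only its own controller.
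\end{dfn}

Every measurable input signal with values in $B(a_i)$ is a decentralized controller. Hence an $\eps$-equilibrium also withstands a deviator who knows the full state and all the other controllers. Controllers are deterministic unless stated otherwise. By \emph{randomized} controllers we mean controllers that depend measurably on independent private random seeds, with payoffs evaluated in expectation.

\begin{thm}\label{main}
Let a graph $\G$, a dimension $n\ge1$ and $v_{\max}>0$ be given.

\noindent\textbf{(a)} Assume that $\G$ has no cut agent. For all couplings, all tasks and every $\eps>0$, there is an open subset of $(0,v_{\max})^N$ of full Lebesgue measure such that, for every $a$ in it, system \eqref{sys} has an $\eps$-equilibrium of symbolic controllers.

\noindent\textbf{(b)} If in addition \textup{(IA)} holds and each task is a temporal logic task or an average task, then the automata in \textup{(a)} can be chosen finite.

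\noindent\textbf{(c)} Assume that $\G$ has a cut agent and let all $f_i$ vanish. There are temporal logic tasks with no $\eps$-equilibrium for any $a\in(0,v_{\max})^N$ and any $\eps<1/6$. If $\G$ is undirected, this remains true for randomized controllers.

\noindent\textbf{(d)} Assume that $\G$ is undirected and has a cut agent. There are couplings and local temporal logic tasks with no $\eps$-equilibrium for any $a\in(0,v_{\max})^N$ and any $\eps<1/2$.
\end{thm}

In Section 4 we construct a joint plan that could be enforced with full information. In Section 5 we enforce it with local measurements, which proves (a) and (b). Parts (c) and (d) are proved in Section 6.

\section{Games on the Abstraction}

We order the components of $\G$ so that no arc leads to an earlier component, and treat them one at a time. Fix a component $K$ and a solution $\zeta$ of the earlier components, with inputs bounded by $v_{\max}$. After substituting $\zeta$, and by (T3), the couplings and tasks of the agents $i\in K$ depend only on time and on $x=(x_j)_{j\in K}$. For some $L>0$ they satisfy
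\[
|f_i(t,x)-f_i(s,y)|\le L(|t-s|+\|x-y\|),\qquad|\Phi_i(x)-\Phi_i(y)|\le L\|x-y\|_\infty.
\]
Let $V:=M+v_{\max}$. The constants in $O(\cdot)$ depend only on $n$, $L$ and $V$.

Fix $\gamma\in(0,v_{\max}/2)$. A \emph{step} is a number $\tau=2^{-k}$, $k\in\N$, with $(\sqrt n+L(1+2V))\tau\le\gamma$. Let $R_\tau$ round a vector to a nearest point of $\Lambda_\tau:=\tau^2\Z^n$. A \emph{$\tau$-path} is a continuous trajectory $\xi$ with $\xi(0)=0$ which is affine between consecutive multiples of $\tau$ and lies in $\Lambda_\tau^K$ at these multiples. It is then a $\tau'$-path for every smaller step $\tau'$. A \emph{plan} is a $V$-Lipschitz $\tau$-path for some $\tau$.

The move of agent $j$ on $[t,t+\tau]$, $t\in\tau\N$, is \emph{$\alpha$-legal} if
\[
\Big|\frac{\xi_j(t+\tau)-\xi_j(t)}{\tau}-f_j(t,\xi(t))\Big|\le\alpha.
\]
For $\alpha\ge\gamma$ the set of such moves is finite and nonempty. It depends only on the positions of $j$ and its neighbors, so the legal moves define a decentralized transition system of the kind considered in \cite{BD15}. During an $\alpha$-legal move of a $2V$-Lipschitz path,
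\begin{equation}\label{defect}
|\dot\xi_j(s)-f_j(s,\xi(s))|\le\alpha+L(1+2V)\tau.
\end{equation}

Let $\Par:=[\gamma,v_{\max}-\gamma]^K\times\R$, with the maximum norm. A parameter $p=(a,c)\in\Par$ consists of input bounds and a payoff level.

\begin{dfn}
Let $i\in K$, let the plan $\xi$ be a $\tau$-path, and let $T\in\tau\N$ and $p=(a,c)\in\Par$. In the game $\Gamma^i_\tau(\xi,T;p)$ the history $\xi|_{[0,T]}$ is extended in rounds of duration $\tau$. In each round $i$ chooses an $a_i$-legal move. Then its \emph{opponents} $j\in K\setminus\{i\}$, acting as one player, choose $a_j$-legal moves. Agent $i$ wins the resulting play $z$ if $\Phi_i(z)\ge c$.
\end{dfn}

We say that a side wins the game if it has a winning strategy. By (T1) and Martin's theorem exactly one side wins. If $i$ wins, it still wins after $a_i$ is increased and the other coordinates of $p$ are decreased. Let $e^i\in\R^K\times\R$ have coordinate $-1$ at $i$ and $+1$ everywhere else, including the level. Adding a positive multiple of $e^i$ to $p$ handicaps agent $i$.

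The following lemma transfers a strategy to another step and another starting time, and makes it tolerate a delay. It follows the idea of control with a guide \cite{KS88}.

\begin{lem}\label{transfer}
There is a constant $\kappa=\kappa(n,L,V)$ with the following property. Let the plan $\xi$ be both a $\tau$-path and a $\tau'$-path, let $T\in\tau\N$, $T'\in\tau'\N$, and set
\[
\rho:=\max\{\tau,\tau',|T-T'|\},\qquad T_1:=T'+3\max\{\tau,\tau'\}.
\]
Let $C$ be $\{i\}$ or $K\setminus\{i\}$, and let $\sigma$ be a strategy of $C$ in $\Gamma^i_\tau(\xi,T;a,c)$. Then there is a rule $\pi$ which prescribes the increments of the agents in $C$ on each interval $[t,t+\tau']$ with $T_1\le t\in\tau'\N$. These increments lie in $\Lambda_{\tau'}\cap B(2V\tau')$ and depend only on the motion of the agents outside $C$ up to time $t-\tau'$. Moreover, let $y$ be a $\tau'$-path such that

\noindent\textup{(i)} $y=\xi$ on $[0,T']$;

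\noindent\textup{(ii)} the agents in $C$ have speed at most $V$ on $[T',T_1]$ and obey $\pi$ afterwards;

\noindent\textup{(iii)} from $T'$ on, the moves of each $j\notin C$ are $(a_j-\kappa\rho)$-legal.

\noindent Then from $T_1$ on the moves of each $j\in C$ are $(a_j+\kappa\rho)$-legal, and some play $z$ consistent with $\sigma$ satisfies $|\Phi_i(y)-\Phi_i(z)|\le\kappa\rho$.
\end{lem}

\begin{proof}
Extend $\sigma$ so that it returns legal moves after every history, legal or not. Define a $\tau$-path $z$ as follows. It equals $\xi$ on $[0,T]$, the agents in $C$ then follow $\sigma$, and
\begin{equation}\label{copy1}
z_j(T+u):=\xi_j(T)+R_\tau\big(y_j(T'+u)-y_j(T')\big),\qquad j\notin C,\ u\in\tau\N.
\end{equation}
The rule $\pi$ is
\begin{equation}\label{copy2}
y_j(T_1+u):=y_j(T_1)+R_{\tau'}\big(z_j(T+u)-z_j(T)\big),\qquad j\in C,\ u\in\tau'\N.
\end{equation}
The increment that starts at $t=T_1+u$ requires only rounds of $z$ which end by time $T+u+\tau'+\tau$. By \eqref{copy1}, these use the motion of the agents outside $C$ up to time $T'+u+\tau'+\tau\le t-\tau'$.

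Legal moves have speed at most $V$, and rounding changes a velocity by at most $\sqrt n\max\{\tau,\tau'\}\le V$. This gives the bound on the increments. Under (i)--(iii) it also shows that $y$ and $z$ are $2V$-Lipschitz. Formulas \eqref{copy1} and \eqref{copy2} give $z_j(T+u)=y_j(T'+u)+O(\rho)$ for $j\notin C$ and $y_j(T_1+u)=z_j(T+u)+O(\rho)$ for $j\in C$. Since $y=z$ up to time $\min\{T,T'\}$, we obtain $\|y-z\|_\infty=O(\rho)$. Consequently,
\begin{equation}\label{close}
f_j(t,y(t))=f_j(s,z(s))+O(\rho)\qquad\text{whenever }|t-s|\le6\rho.
\end{equation}

For $j\notin C$, the velocity of a move of $z_j$ is, up to rounding, a convex combination of velocities of moves of $y_j$ which start within time $6\rho$ of it. By (iii) and \eqref{close} this move is $(a_j-\kappa\rho+O(\rho))$-legal. In the same way, each move of $y_j$, $j\in C$, after $T_1$ is $(a_j+O(\rho))$-legal. None of the implied constants depends on $\kappa$. For $\kappa$ large enough, $z$ is therefore a legal play consistent with $\sigma$, and both conclusions hold.
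\end{proof}

\begin{prop}\label{margin}
For every plan $\xi$ and every $i\in K$ there is a function $m^i(\xi,t;p)$ of $(t,p)\in\R_{\ge0}\times\Par$, called the \emph{margin}, such that the following hold.

\noindent\textbf{(M1)} It is bounded and $\kappa$-Lipschitz in $t$, is $1$-Lipschitz in $p$, and depends on $\xi$ only through $\xi|_{[0,t]}$.

\noindent\textbf{(M2)} $m^i(\xi,t;p+se^i)=m^i(\xi,t;p)-s$ whenever both parameters lie in $\Par$.

\noindent\textbf{(M3)} Let $\xi$ be a $\tau$-path and $T\in\tau\N$. The game $\Gamma^i_\tau(\xi,T;p)$ is won by $i$ if $m^i(\xi,T;p)>\kappa\tau$, and by its opponents if $m^i(\xi,T;p)<-\kappa\tau$.
\end{prop}

\begin{proof}
The set $J(p):=\{s:p+se^i\in\Par\}$ is a compact interval whose endpoints are $1$-Lipschitz in $p$. Define
\[
m_\tau(T;p):=\sup\Big(\{\min J(p)\}\cup\{s\in J(p):i\text{ wins }\Gamma^i_\tau(\xi,T;p+se^i)\}\Big).
\]
By monotonicity, $i$ wins for all $s\in J(p)$ below this number and loses for all $s\in J(p)$ above it. Clearly $m_\tau$ satisfies (M2).

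Let $p$ and $p'$ have distance $r$, and suppose that $m_\tau(T;p')<s<m_\tau(T;p)-r$. Then $s\in J(p')$ and $s+r\in J(p)$. Agent $i$ wins with $p+(s+r)e^i$, hence with the more favorable parameter $p'+se^i$, a contradiction. Thus $m_\tau$ is $1$-Lipschitz in $p$.

Next suppose that $m_{\tau'}(T';p)<s<m_\tau(T;p)-\kappa\rho$, with $\rho$ as in Lemma \ref{transfer}. Then $i$ wins $\Gamma^i_\tau(\xi,T;p+(s+\kappa\rho)e^i)$. Apply the lemma to a winning strategy, with $C=\{i\}$. By making any legal moves until $T_1$ and obeying $\pi$ afterwards, $i$ wins $\Gamma^i_{\tau'}(\xi,T';p+se^i)$. This is again a contradiction. By symmetry,
\[
|m_\tau(T;p)-m_{\tau'}(T';p)|\le\kappa\max\{\tau,\tau',|T-T'|\}.
\]
Hence $m_\tau(T;p)$ converges as $\tau\to0$ for every dyadic $T$. The limit is $\kappa$-Lipschitz in $T$ and differs from $m_\tau$ by at most $\kappa\tau$. Its continuous extension to $\R_{\ge0}$ has all the stated properties.
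\end{proof}

\begin{dfn}
A plan $\xi$ is \emph{enforceable} with bounds $a\in(\gamma,v_{\max}-\gamma)^K$ and levels $(c_i)_{i\in K}$ if, for every $i\in K$,

\noindent\textbf{(E1)} $\operatorname{ess\,sup}_{t\ge0}|\dot\xi_i(t)-f_i(t,\xi(t))|<a_i$;

\noindent\textbf{(E2)} $\sup_{t\ge0}m^i(\xi,t;a,c_i)<0$.
\end{dfn}

We look for enforceable plans in a countable family that does not depend on $a$. Consider a plan $\xi$ which is a $\tau$-path, a time $T\in\tau\N$, and rational parameters $p^i=(a^i,c^i)\in\Par$, $i\in K$. Suppose that $a^j_j\le a^i_j$ for all $i,j$, and that each $i$ wins $\Gamma^i_\tau(\xi,T;p^i)$. For each such game fix a winning strategy once and for all. Since each agent moves first in its own game, these strategies can be played simultaneously. The moves of each agent are then legal in all the games. We call the resulting plan a \emph{continuation} of $\xi$ at $T$. Let $\Xi$ be the smallest family which contains the continuations of the zero plan at $T=0$ and is closed under taking continuations. It is countable.

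\begin{prop}\label{plan}
For almost every $a\in(\gamma,v_{\max}-\gamma)^K$ and every $\eps>0$, some $\xi\in\Xi$ is enforceable with bounds $a$ and levels $c_i<\Phi_i(\xi)+\eps$.
\end{prop}

\begin{proof}
The proof has three steps.

\step{STEP 1: Selection of the bounds and levels.}
Call $p\in\operatorname{int}\Par$ \emph{regular for $i$} if, for every $\xi\in\Xi$, the function $g(t):=m^i(\xi,t;p)$ satisfies one of the following.

\noindent\textbf{(R1)} $\sup_{t\ge0}g(t)<0$.

\noindent\textbf{(R2)} There are a \emph{crossing time} $t_0\ge0$ and $\delta>0$ such that $g<0$ on $[0,t_0)$ and $g>0$ on $(t_0,t_0+\delta)$.

For fixed $\xi$, condition (R1) defines an open set of parameters. Condition (R2) says that for some rational $t_1>0$ we have $g(t_1)>0$ and there is no pair $t<t'$ in $[0,t_1]$ with $g(t)\ge0\ge g(t')$. The parameters that admit such a pair form a $\sigma$-compact set, by (M1). Hence the set where both conditions fail is Borel. By (M1), (M2) and Fact I in the Appendix, it meets each line parallel to $e^i$ in a null set. Since $\Xi$ is countable, almost every $p$ is regular for $i$.

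By Fubini's theorem, for almost every $a$ the parameter $(a,c)$ is regular for all $i$ and almost all $c$. Fix such an $a$. For each $i$ choose a finite set $\mathcal C_i$ of such levels, with consecutive gaps at most $\eps$, with $\min\mathcal C_i<\inf\Phi_i$ and with $\max\mathcal C_i>\sup\Phi_i$.

\step{STEP 2: Positive margins can be secured simultaneously.}
Let $\xi\in\Xi$ and $T$ be dyadic, or let $\xi=0$ and $T=0$. Assume that $m^i(\xi,T;a,b_i)>0$ for all $i$, for certain levels $b_i$. We claim that some continuation $\xi'$ of $\xi$ at $T$ satisfies, for all $i$,
\begin{equation}\label{secure}
\begin{gathered}
\Phi_i(\xi')>b_i,\qquad m^i(\xi',t;a,b_i)>0\quad\text{for all }t\ge T,\\
\operatorname*{ess\,sup}_{t\ge T}|\dot\xi'_i(t)-f_i(t,\xi'(t))|<a_i.
\end{gathered}
\end{equation}
Choose $\eta>0$ such that the given margins exceed $4\eta$ and the closed $3\eta$-neighborhood of each $(a,b_i)$ lies in $\Par$. Choose a rational $p^i=(a^i,c^i)$ within distance $\eta$ of $(a,b_i)+2\eta e^i$. Then $m^i(\xi,T;p^i)>\eta$ and
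\[
a^i_i\le a_i-\eta,\qquad a^i_j\ge a_j+\eta\ \ (j\ne i),\qquad c^i\ge b_i+\eta.
\]
Take a step $\tau$ such that $\xi$ is a $\tau$-path, $T\in\tau\N$, $2\kappa\tau<\eta$ and $L(1+2V)\tau<\eta$. By (M3) these data define a continuation $\xi'$. It satisfies $\Phi_i(\xi')\ge c^i>b_i$, and \eqref{defect} gives the last inequality in \eqref{secure}.

For $T\le t\in\tau\N$, the remainder of the strategy of $i$ wins $\Gamma^i_\tau(\xi',t;p^i)$. So $i$ also wins with the parameter $(a,b_i)+\eta e^i$, and (M2), (M3) yield $m^i(\xi',t;a,b_i)\ge\eta-\kappa\tau$. By (M1) the margin is at least $\eta-2\kappa\tau>0$ for all real $t\ge T$. This proves the claim.

\step{STEP 3: Raising the secured levels.}
We maintain a plan $\xi\in\Xi$ satisfying (E1), a dyadic time $T$ and levels $b_i\in\mathcal C_i$ such that, for all $i$,

\noindent(I) $\Phi_i(\xi)>b_i$, and $m^i(\xi,t;a,b_i)>0$ for $t\ge T$;

\noindent(II) $m^i(\xi,t;a,c)<0$ for all $t\in[0,T)$ and all $c\in\mathcal C_i$ with $c>b_i$.

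\noindent To start, let $T=0$ and $b_i=\min\mathcal C_i$. For small $s>0$, agent $i$ wins every play with parameter $(a,b_i)+se^i$, whatever the step. Hence its margin at $(a,b_i)$ is at least $s$, and Step 2 provides $\xi$.

Consider the finitely many pairs $(i,c)$ with $b_i<c\in\mathcal C_i$. Suppose that some of them satisfy (R2) along $\xi$, and let $t_0$ be their earliest crossing time. By (II), $t_0\ge T$. Choose a dyadic $T'>t_0$ so close to $t_0$ that the pairs which cross at $t_0$ have positive margin at $T'$, while all other pairs have negative margin on $[0,T']$. For each $i$, replace $b_i$ by the largest level of $i$ which crosses at $t_0$, if there is one. Every agent now has positive margin at $T'$ for its current level, by the choice of $T'$ or by (I). Apply Step 2 at $T'$. Since margins depend only on the past, the new plan satisfies (E1), (I) and (II) with $T'$ in place of $T$.

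Each repetition raises at least one level, so the process stops. At that point all pairs $(i,c)$ with $c>b_i$ satisfy (R1). By (I), $b_i<\max\mathcal C_i$. The next level $c_i$ above $b_i$ satisfies (E2) and $c_i\le b_i+\eps<\Phi_i(\xi)+\eps$.
\end{proof}

\section{Decentralized Implementation}

We keep the setting of Section 4. The strict inequalities in (E1) and (E2) leave some input unused. We spend it on small displacements, through which the agents tell each other what they have observed.

\begin{prop}\label{implement}
Assume that $K$ contains no cut agent, and let $\xi$ be enforceable with bounds $a$ and levels $c_i$. For every sufficiently small step $\tau$ there are symbolic controllers for the agents of $K$ with the following properties, for all input bounds in a neighborhood of $a$.

\noindent\textup{(i)} The closed loop solution $x^*$ is determined by $\xi$ and $\tau$, and $\|x^*-\xi\|_\infty\le\tau^2$.

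\noindent\textup{(ii)} If one agent $i\in K$ uses an arbitrary admissible input instead, the solution $x$ satisfies $\|x-\xi\|_\infty=O(\tau)$ or $\Phi_i(x)<c_i$.
\end{prop}

\begin{proof}
Choose $\eta>0$ such that, for all $i$, the left side of (E1) is at most $a_i-\eta$, the left side of (E2) is at most $-3\eta$, and $p^i:=(a,c_i)-2\eta e^i\in\Par$. Take $\tau$ such that $\xi$ is a $\tau$-path and $\kappa\tau<\eta$. By (M2) and (M3), the opponents of $i$ win $\Gamma^i_\tau(\xi,T;p^i)$ for every $T\in\tau\N$. Let $\pi_{i,T}$ be the rule that Lemma \ref{transfer} associates with a winning strategy, for $\tau'=\tau$ and $T'=T$.

\step{STEP 1: Encoding messages in the cells.}
Set
\[
\Delta:=\Lambda_\tau\cap B(3V\tau),\qquad W:=2^{N|\Delta|},\qquad\delta t:=\frac\tau N,\qquad d:=\frac{\tau^2}{NW}.
\]
The cells are the cubes $d(l+[-\frac12,\frac12)^n)$, $l\in\Z^n$. A \emph{message} is a list of $N$ subsets of $\Delta$, and we number the messages $0,\ldots,W-1$.

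Each agent $j$ generates a nominal path $y_j$, which is affine on every period $[t,t+\tau]$, $t\in\tau\N$, with endpoints in $\Lambda_\tau$. At the instant $t+r\delta t$, $r=1,\ldots,N-1$, it displays a message $w$ by being at the point $y_j(t+r\delta t)+(dw,0,\ldots,0)$. At multiples of $\tau$ it is on its nominal path. The automaton chooses each of these targets one instant earlier and outputs the constant velocity $u_j$ that leads to it. The input is $u_j-f_j$, projected onto $B(a_j-\eta/2)$. As long as the projection is inactive, $\dot x_j=u_j$ and
\begin{equation}\label{wiggle}
|x_j-y_j|\le\tau^2,\qquad|\dot x_j-\dot y_j|\le\tau.
\end{equation}
Since $y_j(t+r\delta t)\in dW\Z^n$, an observer reads the message as the first coordinate of the cell index modulo $W$.

For $\ell\in K$ and $t\in\tau\N$, let $q_\ell(t)\in\Lambda_\tau$ be obtained by applying $R_\tau$ to the center of the cell that contains $x_\ell(t)$. Then $|q_\ell(t)-x_\ell(t)|\le\sqrt n\tau^2$, and $q_\ell(t)=y_\ell(t)$ if $\ell$ is on its nominal path.

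\step{STEP 2: The protocol.}
During the first period all agents display the message $0$. In each later period $[t,t+\tau]$, agent $j$ keeps a set $E_j(\ell)\subset\Delta$ for every $\ell\in K\setminus\{j\}$. Initially $E_j(\ell)=\{q_\ell(t)-q_\ell(t-\tau)\}$ if $\ell\in\Nb_j$, and $E_j(\ell)=\emptyset$ otherwise. In each of the $N-1$ rounds, $j$ displays its sets. It then adds to $E_j(\ell)$ the sets concerning $\ell$ which are displayed by its neighbors in $K$ \emph{other than $\ell$}.

Agent $j$ starts with $y_j=\xi_j$. Suppose that, at the end of a period $[t,t+\tau]$, it finds for the first time an agent $\ell$ with
\[
\xi_\ell(t)-\xi_\ell(t-\tau)\notin E_j(\ell).
\]
Then it \emph{accuses} $\ell$ and sets $T:=t-\tau$. It keeps $y_j=\xi_j$ until $T+3\tau$ and obeys $\pi_{\ell,T}$ from then on. The increments of $\ell$ that this rule needs are taken from the sets $E_j(\ell)$. They arrive in time, because the move starting at $t'$ uses the motion of $\ell$ only up to $t'-\tau$. If any of these instructions is undefined or ambiguous, the automaton enters an absorbing state with output zero.

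\step{STEP 3: Identification of a deviator.}
Let agent $i$ use a measurable input with $|v_i|\le a_i+\eta/2$, and call the other agents of $K$ \emph{compliant}. We first study the closed loop with the projections removed, so that \eqref{wiggle} holds for all compliant agents. Let $y_i$ be the piecewise affine interpolation of $q_i$. All observed increments lie in $\Delta$. At the end of each period $[t,t+\tau]$, $t\ge\tau$, every compliant $j$ has
\begin{align}
E_j(\ell)&\ni y_\ell(t)-y_\ell(t-\tau)\qquad\text{for all compliant }\ell\ne j,\label{honest}\\
E_j(i)&=\{y_i(t)-y_i(t-\tau)\}.\label{cheat}
\end{align}
Indeed, since $i$ is not a cut agent, there is a simple path from $\ell$ to $j$ in $K\setminus\{i\}$. Its second vertex observes $\ell$, and the observation is passed along the path in fewer than $N$ rounds. This proves \eqref{honest}. A simple path from $i$ to $j$ likewise delivers the increment of $i$. No other value enters $E_j(i)$, because compliant agents ignore what $i$ displays about itself. This proves \eqref{cheat}.

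It follows by induction over the periods that no compliant agent is accused. If $y_i=\xi_i$ forever, then nobody is accused and $y=\xi$; in this case put $T=\infty$. Otherwise let $T+\tau$ be the first multiple of $\tau$ at which $y_i\ne\xi_i$. Then $y=\xi$ on $[0,T]$, and all compliant agents accuse $i$ at time $T+2\tau$. From $T+3\tau$ on they obey the same rule $\pi_{i,T}$, with the correct data.

\step{STEP 4: Verification of the input bounds and payoffs.}
By construction $\|x-y\|_\infty=O(\tau)$. Integrating \eqref{sys} over a period shows that the moves of $y_i$ are $(a_i+\eta/2+O(\tau))$-legal. For small $\tau$ they are thus $(a_i+2\eta-\kappa\tau)$-legal. If $T<\infty$, Lemma \ref{transfer} applies. It shows that the moves of each compliant $j$ after $T+3\tau$ are $(a_j-\eta)$-legal, and that
\[
\Phi_i(y)<c_i-2\eta+\kappa\tau<c_i-\eta.
\]
Hence $\Phi_i(x)<c_i$ for small $\tau$. If $T=\infty$, then $\|x-\xi\|_\infty=O(\tau)$.

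Before $T+3\tau$ we have $y_j=\xi_j$ for compliant $j$, and $\|y(t)-\xi(t)\|=O(\tau)$. Using (E1) on this interval, \eqref{defect} afterwards, and \eqref{wiggle}, we obtain for small $\tau$
\[
|\dot x_j(t)-f_j(t,x(t))|\le a_j-\eta+O(\tau)\le a_j-\eta/2\qquad\text{for almost all }t\ge0.
\]
Thus the projections are inactive along $x$. By uniqueness, $x$ is the solution of the actual closed loop, which proves (ii).

If nobody deviates, then all reports are true, $y=\xi$, and the same estimate applies. The messages are determined by the increments of $\xi$, so (i) follows from \eqref{wiggle}. The whole argument is valid for all bounds within $\eta/2$ of $a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(a)}]
We proceed through the components in the chosen order, and let $\gamma$ range over a sequence tending to zero. Suppose that the earlier components have been given controllers for almost every $a$. Suppose also that their closed loop solution $\zeta$ always belongs to a countable set which does not depend on $a$.

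For each of the countably many pairs $(\zeta,\gamma)$, Proposition \ref{plan} excludes a null set of bounds for the next component $K$. Outside the union of these sets we obtain an enforceable plan $\xi$ with $c_i<\Phi_i(\xi)+\eps$. With the controllers of Proposition \ref{implement}, a deviation of $i\in K$ gains at most
\[
\max\{c_i-\Phi_i(\xi),0\}+O(\tau),
\]
which is at most $\eps$ for small $\tau$. Such a deviation does not change $\zeta$, and by (T3) the later components do not affect $\Phi_i$. Since $x^*$ is determined by $\xi\in\Xi$ and $\tau$, the pair $(\zeta,x^*)$ again belongs to a countable set independent of $a$. This completes the induction.

The controllers obtained for $a$ form an $\eps$-equilibrium for all bounds in a neighborhood of $a$. The union of these neighborhoods is the required open set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(b)}]
We add to the induction hypothesis that $\zeta$ is eventually periodic with a rational period. For each step $\tau$, its segments on the intervals $[k\tau,(k+1)\tau]$ are then determined by a counter with finitely many values.

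Every plan in $\Xi$, and every play that extends a history of such a plan, consists of moves which are $(v_{\max}-\gamma)$-legal. By \eqref{defect} it is a solution with inputs bounded by $v_{\max}$, so by (IA) it stays in a fixed bounded set. Hence each game that we have used is played on a finite graph, whose vertices record the counter, the lattice positions and a pending move.

By Fact II in the Appendix, the strategies that define continuations can be chosen with finite memory. Then every $\xi\in\Xi$ is eventually periodic with a dyadic period. So is $x^*$, which preserves the induction hypothesis. Fact II also provides, for each $i$, one finite memory strategy of the opponents that wins all the games $\Gamma^i_\tau(\xi,T;p^i)$, $T\in\tau\N$. Its initial memory is the state of a finite automaton that has read $\xi|_{[0,T]}$.

For $\tau'=\tau$ and $T'=T$, formulas \eqref{copy1} and \eqref{copy2} simulate this strategy and delay its increments by three periods. A controller therefore stores only finitely many counters, game vertices, automaton states, recent cell indices and increments, and sets $E_j(\ell)$. It enters its absorbing state if a reported move is illegal, which does not happen under a single deviation in its component. By (IA) only finitely many cells are ever occupied, so all the stored data range over finite sets.
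\end{proof}

\begin{rem}
The construction also gives exact equilibria for objectives of the form $\Phi_i\ge\theta_i$, for almost every $(a,\theta)\in(0,v_{\max})^N\times\R^N$, when there is no cut agent. Indeed, for almost every $(a,\theta)$ and each of the countably many families $\Xi$ above, $\theta_i$ is a regular level and $\theta_i\notin\Phi_i(\Xi)$. Include $\theta_i$ in $\mathcal C_i$. If $\Phi_i(\xi)>\theta_i$, then $x^*$ meets the objective of $i$ for small $\tau$. Otherwise $b_i<\Phi_i(\xi)<\theta_i$, so $c_i\le\theta_i$. For small $\tau$, Proposition \ref{implement} then shows that no deviation of $i$ meets it.
\end{rem}

\section{Necessity of the Assumptions}

Suppose that $\G$ has a cut agent. Label the agents so that $1$, $2$ and $3$ lie in one component and every path from $1$ to $3$ passes through $2$. Let $S$ consist of agent $3$ and all agents that have a path to $3$ avoiding $2$. Then
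\begin{equation}\label{screen}
1\notin S,\qquad\Nb_j\subset S\cup\{2\}\quad\text{for all }j\in S.
\end{equation}
Thus $S$ learns about agent $1$ only through agent $2$. In both examples below, agent $2$ profits from misleading $S$. The first is inspired by Wald's game of naming the larger number \cite{Wa45}, and the second by the classical inspection game.

\begin{proof}[Proof of Theorem \ref{main}\textup{(c)}]
Put $h_j(t):=\min\{1,|x_j(t)|\}$, $s_j:=\sup_th_j(t)$ and
\[
r:=\sup_{t\ge0}\min\Big\{h_3(t),\inf_{s\le t}(1-h_1(s))\Big\}.
\]
These are robustness degrees. Consider the tasks
\[
\Phi_1:=s_1+r,\qquad\Phi_2:=-s_3,\qquad\Phi_3:=s_3-s_1-r,
\]
and let all other tasks vanish. Fix any controllers. Let $\alpha$ be the expected value of $s_3$ when agent $1$ deviates to $v_1\equiv0$. Let $\beta$ be the expected value of $s_1$ when agent $3$ deviates to $v_3\equiv0$.

If agent $1$ rests until time $T$ and then leaves the unit ball, it obtains at least $1+\sup_{t\le T}h_3(t)$. By monotone convergence, the expectation of this bound tends to $1+\alpha$ as $T\to\infty$.

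If agent $3$ rests forever, its expected payoff is $-\beta$. If it rests until $T$ and then leaves the unit ball, then $s_3=1$ and $r\le1-\sup_{t\le T}h_1(t)$. It obtains at least $\sup_{t\le T}h_1(t)-1$, whose expectation tends to $\beta-1$. The larger of $-\beta$ and $\beta-1$ is at least $-1/2$.

Agent $2$ can obtain $-\alpha$. With deterministic controllers, it applies the input signal that it would generate if agent $1$ rested forever. By \eqref{screen}, the agents in $S$ then move as in that scenario. With randomized controllers on an undirected graph, the agents outside $S\cup\{2\}$ have no neighbors in $S$. Agent $2$ can therefore simulate them from its own trajectory, with fresh seeds and with agent $1$ at rest. It feeds its original controller with its own state, the true states of its neighbors in $S$, and the simulated states of its other neighbors. By Gronwall's lemma this is a decentralized controller, whose instants are those of all the controllers involved. The law of the trajectories of $S$ is again that of the scenario in which agent $1$ rests.

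The suprema of the payoffs attainable by deviating thus have sum at least $(1+\alpha)-\alpha-\frac12=\frac12$. Since $\Phi_1+\Phi_2+\Phi_3=0$, an $\eps$-equilibrium requires $3\eps\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}\textup{(d)}]
Since $\G$ is undirected, we may choose $1$ and $3$ among the neighbors of $2$. The example involves only the first coordinate of each state, so we write it for $n=1$. Let $\chi(s):=\min\{1,\max\{0,s\}\}$, fix $\mu>v_{\max}$, and set
\[
f_1:=\mu\chi(x_1),\qquad f_2:=2\mu\,\chi(x_1-1)\chi(x_3-1)-\mu\chi(x_2).
\]
Define
\[
A:=\sup_t\chi(x_1(t)-1),\qquad D:=\sup_t\chi(x_2(t)-1),\qquad I:=\sup_t\chi(x_3(t)),
\]
and the local tasks $\Phi_1:=A-2D$, $\Phi_2:=I$, $\Phi_3:=2D-I$. All other couplings and tasks vanish.

Once $x_1>1$, it tends to infinity for all inputs. Hence $A\in\{0,1\}$. Moreover, $x_2$ cannot exceed $1$ unless the product in $f_2$ is positive at some time. Hence $D>0$ implies that $x_1$ and $x_3$ exceed $1$ at some time, and so $A=I=1$. In particular, each of the agents $1$ and $3$ obtains $0$ by resting forever. Suppose that there is an $\eps$-equilibrium with $\eps<1/2$.

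Assume first that $A=1$ along its solution. Agent $3$ can keep its input until $x_1>1$, and then move to $x_3=2$ and stay there. This forces $x_2\to\infty$ and gives it the payoff $1$. Therefore $2D-I\ge1-\eps$ in equilibrium, so $D>0$, $I=1$ and $2D\ge2-\eps$. Then $\Phi_1\le\eps-1<-\eps$, and agent $1$ gains more than $\eps$ by resting.

Assume now that $A=0$. Then $D=0$, and $I\le\eps$ because agent $3$ could rest. If agent $1$ deviates to $v_1\equiv a_1$, then $A=1$, so the equilibrium condition forces $D>0$. In that scenario $x_3$ reaches $1$ at a first time $t^*$, and the product in $f_2$ vanishes on $[0,t^*]$. Let agent $2$ instead deviate alone, by applying its input signal from that scenario. By \eqref{screen} and uniqueness, the trajectories of $S\cup\{2\}$ are reproduced on $[0,t^*]$, whatever agent $1$ does. Thus agent $2$ obtains $1$ and gains at least $1-\eps>\eps$. Both cases are impossible.
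\end{proof}

Finally, the exceptional set of input bounds is needed even with full information.

\begin{prop}
Let two scalar agents be neighbors of each other, with $f_1=\max\{-1,\min\{1,x_1-x_2\}\}$, $f_2=0$ and $\Phi_1=-\Phi_2=\sup_t\min\{1,|x_1(t)-x_2(t)|\}$. If $a_1=a_2$, there is no $\eps$-equilibrium with $\eps<1/2$.
\end{prop}

\begin{proof}
Fix two controllers. Let $y$ be the motion that the controller of agent $1$ produces when both recorded states equal $y$. The deviation $v_2=\dot y$ is admissible and gives $x_1=x_2=y$, so $\Phi_2=0$.

If agent $1$ deviates to $v_1\equiv a_1$, then $z:=x_1-x_2$ satisfies $\dot z\ge f_1$. Hence $z\equiv0$ or $z\to\infty$. The input $v_1\equiv-a_1$ is symmetric. If $z\equiv0$ in both cases, then for almost every $t$ the controller of agent $2$ returns $a_1$ and $-a_1$ on two records at distance $2a_1t$. For small $t$ this contradicts (P2). So agent $1$ can obtain $1$. Since $\Phi_1+\Phi_2=0$, an $\eps$-equilibrium requires $2\eps\ge1$.
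\end{proof}

\section{Conclusions}

For coupled single integrators with the tasks of Section 2, the absence of a cut agent is the exact graph condition under which decentralized $\eps$-equilibria exist for all couplings and tasks and almost all input bounds. The controllers take their decisions on a cell decomposition and exchange information only through motion.

The equilibria rely on threats and are not claimed to be subgame perfect. We have assumed exact measurements, a common clock and a known initial state, and the proof gives no a priori bound on the time step or on the size of the automata. The corresponding graph condition for randomized controllers on directed graphs is not determined here.

\section{Appendix}

\noindent\textbf{Fact I.} \emph{Let $g:\R_{\ge0}\to\R$ be bounded and Lipschitz. For almost every $s\in\R$, the function $g-s$ satisfies \textup{(R1)} or \textup{(R2)}.}

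\begin{proof}
Let $Z$ be the set of $t>0$ at which $g'$ vanishes or does not exist. By the area formula, the measure of $g(Z)$ is at most $\int_Z|g'|=0$. Take $s\notin g(Z)\cup\{g(0),\sup g\}$. If $s>\sup g$, then (R1) holds. If $s<g(0)$, then (R2) holds with $t_0=0$. Otherwise let $t_0>0$ be the first time at which $g=s$. The derivative $g'(t_0)$ exists and is nonzero. It is positive because $g<s$ on $[0,t_0)$, and (R2) follows.
\end{proof}

\noindent\textbf{Fact II.} \emph{Consider trajectories which are concatenations of segments of duration $\tau$ from a finite set. After a given finite prefix, let two players extend the trajectory by one segment per round in a turn based game on a finite graph. The first player wins if $\Phi\ge c$, where $\Phi$ is a temporal logic task or an average task. Then there is a finite automaton, reading the segments from time zero, such that each player has one strategy which depends only on the vertex and the automaton state, and which wins whenever that player can win.}

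\begin{proof}
An average task does not depend on the prefix. It defines a finite mean payoff game, whose weights are the integrals of $g$ over the segments. Such a game has a value at each vertex, and both players have positional strategies that are optimal from all vertices \cite{EM79}. The claim follows.

For temporal logic tasks, regard a trajectory as a word of segments, and let $I_k:=[k\tau,(k+1)\tau]$. We show by induction on $\varphi$ that the restriction of $[\varphi](x,\cdot)$ to $I_k$, shifted to $[0,\tau]$, belongs to a finite set of functions, and that each possibility is a first order definable property of the position $k$ in the word. This is clear for atoms, negations and conjunctions. For $\varphi\,\mathsf U\,\psi$, put
\[
\alpha_k:=\sup_{t\in I_k}\min\Big\{[\psi](x,t),\inf_{k\tau\le s\le t}[\varphi](x,s)\Big\},\qquad\beta_k:=\inf_{t\in I_k}[\varphi](x,t).
\]
By the induction hypothesis these numbers take finitely many values and are definable. So the same is true of
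\[
[\varphi\,\mathsf U\,\psi](x,k\tau)=\sup_{l\ge k}\min\{\alpha_l,\beta_k,\ldots,\beta_{l-1}\}.
\]
The restriction of $[\varphi\,\mathsf U\,\psi]$ to $I_k$ is determined by its value at $(k+1)\tau$ and by the restrictions of $[\varphi]$ and $[\psi]$ to $I_k$. This completes the induction.

Hence $\{\Phi\ge c\}$ is first order definable. By the theorems of B\"uchi and McNaughton it is recognized by a deterministic parity automaton. The product of this automaton with the graph is a finite parity game, in which each player has a positional strategy that wins from its entire winning region. We refer to \cite{Th97} for these results.
\end{proof}

\end{document}
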